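# Sharp Gain Thresholds for Detecting the Direction of ARMA Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The direction of a causal ARMA process with non-Gaussian noise and a non-vanishing AR part is identifiable. We determine how the number of observations needed to detect it grows with the order $d$ of the process. We consider processes whose transfer function is bounded by a gain $G$ and whose lag-one coefficient is at least a small fixed $\delta$ in modulus. The noise lies in a compact family of non-Gaussian laws satisfying a moment condition. If $G$ is below the golden ratio, a number of observations independent of $d$ suffices. Between the golden ratio and $2$, the minimax sample size is proportional to $d$. For $G\ge2$ and noise with a density, it is infinite. For invertible processes the same holds with $\sqrt e$ in place of the golden ratio. The linear lower bound comes from explicit processes that are exactly time-symmetric on long windows, whatever the noise law.

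## 1. Introduction

Many methods of causal inference prefer the direction in which a fitted model has independent noise. Peters et al. (2009) tested this principle on the arrow of time. They showed that a causal autoregressive moving average (ARMA) process with a non-vanishing AR part has a backward ARMA model only if its noise is Gaussian. This is a statement about the law of the entire process. In their simulations, detection became harder at higher orders. We ask whether this is a weakness of fitting a model or a limit on every method.

The closest results are qualitative. Weiss (1975), Breidt & Davis (1992) and Cheng (1999) characterize linear processes that are reversible in distribution. Bauer et al. (2016) extend identifiability to vector processes and prove that a residual test is consistent at order one. Finite-sample bounds are available in other models, such as covariance-based causal identification under temporal heterogeneity (Rathod et al., 2026) and sampled Markov dynamics (Aznagulov, 2026). We know of no minimax result for the direction of an ARMA process.

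We show that the answer depends on the *gain*, the largest factor by which the process amplifies a frequency of its noise. Under the assumptions of Section 2.1, with a small fixed lower bound on the lag-one coefficient, the minimax sample size at order $d$ is as follows.

| Class | Bounded in $d$ | Proportional to $d$ | Infinite (noise with a density) |
|---|---|---|---|
| Causal | $G<\frac{1+\sqrt5}{2}$ | $\frac{1+\sqrt5}{2}<G<2$ | $G\ge2$ |
| Causal and invertible | $G<\sqrt e$ | $\sqrt e<G<2$ | $G\ge2$ |

In the first regime the direction can be found from far fewer observations than the model has parameters. The reason is that a shock has its largest effect when it occurs. Above the first threshold a shock can return much later at full strength, and this echo can be shaped as a mirror image of the initial response. A short record then contains no information about the direction. The second threshold is the gain of the MA(1) process with coefficient one, whose reversibility Peters et al. (2009) point out.

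Several of our tools are borrowed. Reading power sums of coefficients from cumulants goes back to Marcinkiewicz (1939) and is standard in blind deconvolution (Donoho, 1981). Our test is a minimum distance rule in the spirit of Yatracos (1985). The golden ratio comes from an inequality of F. Wiener (see Bohr, 1914). The constant $\sqrt e$ requires a sharp coefficient bound for zero-free functions, which we prove in Appendix C.

Section 2 describes the model and the test. Section 3 proves the main theorem. Section 4 discusses examples and shows that the first regime disappears for symmetric stable noise of infinite variance.

## 2. Method

### 2.1. Model

Let $\phi$ and $\theta$ be real polynomials without common zeros, with $\phi(0)=\theta(0)=1$ and $\deg\phi\ge1$, such that $\phi$ has no zeros in the closed unit disc. Given iid noise $(\epsilon_t)$, the corresponding causal ARMA process is

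$$X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j},\qquad \psi(z)=\sum_{j\ge0}\psi_jz^j=\frac{\theta(z)}{\phi(z)} .$$

Its *order* is $\max(\deg\phi,\deg\theta)$ and its *gain* is $\|\psi\|_\infty=\max_{|z|=1}|\psi(z)|$. It is *invertible* if $\theta$ also has no zeros in the closed disc.

For $d\ge1$, $G>1$ and $0<\delta<1$, the *causal class* consists of all such $\psi$ of order at most $d$ with

$$\|\psi\|_\infty\le G,\qquad |\psi_1|\ge\delta .$$

The *invertible class* consists of its invertible members. The condition on $\psi_1$ excludes processes such as $X_t=aX_{t-d}+\epsilon_t$, whose short windows are iid.

We call a nonempty set $\mathcal N$ of centered, nondegenerate, non-Gaussian noise laws *regular* if it satisfies two conditions:

- It is weakly compact, and $\epsilon^2$ is uniformly integrable over it.
- Each member has all moments, or is infinitely divisible with a finite moment of some order greater than two.

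A rule receives either $(X_1,\dots,X_n)$ or $(X_n,\dots,X_1)$ and must say which. It may be randomized. It knows the class and $\mathcal N$, but not the filter or the noise law. The *minimax sample size* $n^*(d)$ is the smallest $n\ge1$ for which some rule is correct with probability at least $0.95$, for both orientations, every filter in the class and every law in $\mathcal N$. It is infinite if no such $n$ exists.

The gain limits the size of an echo.

**Lemma 1** *Let $\psi$ be holomorphic near the closed disc, with $\psi(0)=1$ and $\|\psi\|_\infty\le G$, and let $k\ge1$.*

*(i) We have $|\psi_k|\le G-1/G$.*

*(ii) If $\psi$ has no zeros in the closed disc and $G\le\sqrt e$, then $|\psi_k|\le2\log G$.*

Part (i) is Wiener's inequality. The function $\psi^{[k]}(w)=\sum_j\psi_{jk}w^j$ is the average of $\psi$ over the $k$th roots of $w$. It is therefore bounded by $G$, and the Schwarz–Pick lemma applies to $\psi^{[k]}/G$.

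Part (ii) is implied by the conjecture of Krzyż (1968) that the coefficients $f_k$, $k\ge1$, of a zero-free function bounded by one have modulus at most $2/e$ (see also Hummel et al., 1977). Peretz (1992) gives bounds of this type for a range of $G$ that depends on $k$. We need all $k$ at once. Appendix C gives a direct proof that does not depend on the status of the conjecture.

### 2.2. Algorithm

We identify a real sequence $a=(a_j)_{j\in\mathbb Z}$ with $a(z)=\sum_ja_jz^j$, and write

$$\check a(z)=a(1/z),\qquad \|a\|_2^2=\sum_ja_j^2,\qquad \operatorname{pk}(a)=\max_j|a_j| .$$

The reversed process has filter $\check\psi$. If the noise law $P$ has characteristic function $\hat P$, then $\sum_ja_j\epsilon_j$ has characteristic function

$$C(a,P,t)=\prod_j\hat P(ta_j).$$

A *probe* of length $L\ge1$ is a real sequence $u$ supported on $|j|\le L$ with $\|u\|_\infty\le2$. The test uses a finite set $\mathcal U$ of probes, a finite set $\Theta\subset\mathbb R$ and a tolerance $\gamma$. These are chosen in Section 3.

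**Algorithm 1** Direction from filtered observations

1. Given $x_1,\dots,x_n$, compute for all $u\in\mathcal U$ and $t\in\Theta$
$$\widehat C(u,t)=\frac1{n-2L}\sum_{r=L+1}^{n-L}\exp\Big(it\sum_ju_jx_{r-j}\Big).$$
2. Say that *forward fits* if some $\psi$ in the class and some $P\in\mathcal N$ satisfy $|\widehat C(u,t)-C(u\psi,P,t)|<\gamma/2$ for all these $u$ and $t$.
3. Say that *backward fits* if the same holds with $\check\psi$ in place of $\psi$.
4. If exactly one direction fits, output it. Otherwise abstain, which counts as an error.

## 3. Sample Size of Time Identification

**Theorem 1** *Let $\mathcal N$ be regular. Put $G_*=(1+\sqrt5)/2$ for the causal class and $G_*=\sqrt e$ for the invertible class. In both cases the following hold, with constants $0<c\le C<\infty$ that do not depend on $d$.*

*(i) If $G<G_*$, then $n^*(d)\le C$.*

*(ii) If $G<2$, then $n^*(d)\le Cd$. If $G>G_*$, there is $\delta_0(G)>0$ such that $n^*(d)\ge cd$ whenever $\delta\le\delta_0(G)$.*

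*(iii) If $G\ge2$ and some law in $\mathcal N$ has a density, then $n^*(d)=\infty$ for every $d\ge1$.*

**Proof.** We begin with the lower bounds.

*Lower bound in (ii).* We first find a real rational function $g$ with $g(0)=g'(0)=1$ and $\|g\|_\infty<G$, having at least one finite pole and no pole in the closed disc. For the causal class take

$$g(w)=\frac{1+G_*w}{1+w/G_*}. \tag{1}$$

Its modulus on the unit circle is $G_*$, and $g'(0)=G_*-1/G_*=1$.

For the invertible class, note that $\exp(w/(1+rw))$ has gain $e^{1/(1+r)}$ for $0<r<1$. This is less than $G$ when $r$ is close to one. Let $1/g$ be a Taylor polynomial of $\exp(-w/(1+rw))$ of sufficiently high degree. Then $g$ has the required properties and no zeros in the closed disc.

For $N\ge3$ define

$$\psi(z)=g(z^N)+\delta\,(z+z^{N-1}). \tag{2}$$

This filter has $\psi_1=\delta$, a non-vanishing AR part and order at most $(\deg g+1)N$. If $\delta$ is small enough, independently of $N$, its gain is at most $G$, and in the second case it is invertible. The process is

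$$X_t=(\epsilon_t+\delta\epsilon_{t-1})+(\epsilon_{t-N}+\delta\epsilon_{t-N+1})+\sum_{j\ge2}g_j\epsilon_{t-jN}.$$

Let $t$ range over $1,\dots,n$ with $n\le N-2$. The two brackets and the remaining summands use noise indices in the intervals

$$[0,n],\qquad[1-N,\,n+1-N],\qquad[1-jN,\,n-jN]\quad(j\ge2).$$

These are disjoint, so the corresponding vectors in $\mathbb R^n$ are independent. Reversal exchanges the laws of the first two vectors. It preserves the law of each of the others, since they have iid coordinates.

Hence $(X_1,\dots,X_n)$ and $(X_n,\dots,X_1)$ have the same law, and every rule fails with probability at least $1/2$ on one of them. Taking $N=\lfloor d/(\deg g+1)\rfloor$ proves the bound for large $d$. Small $d$ are covered by decreasing $c$.

*Part (iii).* For $0<a\le1-\delta$, the filter

$$\psi(z)=1+\frac{(1-a)z}{1-az}=\frac{1+(1-2a)z}{1-az}$$

is invertible, has order one and gain $2$, and satisfies $\psi_1\ge\delta$. For fixed $n$ write

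$$(X_1,\dots,X_n)^\top=M_a(\epsilon_1,\dots,\epsilon_n)^\top+r_a,$$

where $r_a$ depends only on $(\epsilon_t)_{t\le0}$. As $a\to0$, the unit triangular matrix $M_a$ converges and $r_a$ converges in probability. Invertible affine maps act continuously on densities in $L^1$. The law of the window therefore converges in total variation to that of the process $\epsilon_t+\epsilon_{t-1}$, which is invariant under reversal. So the sum of the two error probabilities of any rule is at least $1-o(1)$.

*A criterion for the upper bounds.* Let $G<2$ and $\eta>0$. Suppose that for all $\psi,\chi$ in the class there are $u_1,u_2\in\mathcal U$ with

$$\operatorname{pk}(u_1\psi)\operatorname{pk}(u_2\check\chi)-\operatorname{pk}(u_2\psi)\operatorname{pk}(u_1\check\chi)\ge\eta. \tag{3}$$

Lemma 2 in Appendix A gives $\gamma$ and $\Theta$, depending only on $\eta$ and $\mathcal N$, such that

$$\max_{u\in\mathcal U,\,t\in\Theta}|C(u\psi,P,t)-C(u\check\chi,P',t)|\ge\gamma$$

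for all $\psi,\chi$ and all $P,P'\in\mathcal N$. If every $\widehat C(u,t)$ differs from its expectation by less than $\gamma/2$, then the true direction fits and the other does not. Lemma 3 in Appendix B therefore gives

$$n^*(d)\le C(\eta,\mathcal N)\,(L+\log|\mathcal U|). \tag{4}$$

*Part (i).* By Lemma 1 there is $\rho=\rho(G)<1$ such that $|\psi_j|\le\rho$ for all $j\ge1$ and all $\psi$ in the class. Put $s=1-\rho$ and

$$\mathcal U=\{1,\ 1+sz^{-1},\ 1-sz^{-1}\}.$$

Choose $u_2=1$ and $u_1=1+s\operatorname{sgn}(\psi_1)z^{-1}$. Then $\operatorname{pk}(u_2\psi)=\operatorname{pk}(u_2\check\chi)=1$. The constant coefficient of $u_1\psi$ is at least $1+s\delta$. The constant coefficient of $u_1\check\chi$ is one, and its other coefficients have modulus at most $\rho+s=1$. Thus (3) holds with $\eta=s\delta$, and (4) applies with $L=1$.

*Upper bound in (ii).* We first show that forward and backward filters stay apart under every shift and rescaling. For $\psi,\chi$ in the class, $k\in\mathbb Z$ and $b\in\mathbb R$, we claim that

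$$D:=\|\psi-bz^k\check\chi\|_2\ge\kappa:=\min\Big\{\delta,\ \tfrac14\big\|(|1+z|-G)_+\big\|_2\Big\}. \tag{5}$$

The last norm refers to normalized arc length on the circle, so $0<\kappa\le1/4$.

For $k<0$, the constant coefficient of the difference is one. For $k=0$, its coefficient at $z$ is $\psi_1$. For $k\ge1$ and $|b|\le1/4$, its constant coefficient is $1-b\chi_k\ge1/2$.

Now let $k\ge1$ and $|b|>1/4$. Comparing coefficients at the positive and at the nonpositive multiples of $k$ gives

$$\|\psi^{[k]}(w)-(1+bw)\|_2\le D,\qquad \|bw\,\chi^{[k]}(1/w)-(1+bw)\|_2\le D.$$

Put $\mu=\min(1,|b|)$. Then $1+bw$ is within distance $D$ of a function bounded by $\mu G$. On the circle,

$$|1+bw|^2=(1-|b|)^2+|b|\,|1+\operatorname{sgn}(b)w|^2\ge\mu^2|1+\operatorname{sgn}(b)w|^2.$$

Hence $D\ge\mu\,\|(|1+w|-G)_+\|_2\ge\kappa$, which proves (5).

Consider the matched filters $u_1=\check\psi$ and $u_2=\chi$. For them the left side of (3) equals

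$$\|\psi\|_2^2\|\chi\|_2^2-\max_k\langle\psi,z^k\check\chi\rangle^2=\|\chi\|_2^2\,\min_{k,b}\|\psi-bz^k\check\chi\|_2^2\ge\kappa^2.$$

It remains to replace them by probes from a small set. A filter of order at most $d$ takes each value at most $d$ times. The area formula gives

$$\sum_jj\psi_j^2=\frac1\pi\int_{|z|<1}|\psi'|^2\le dG^2.$$

Put $\beta=\kappa^2/128$ and $L=\lceil4d/\beta^2\rceil$. The Fejér mean $\sum_{j<L}(1-j/L)\psi_jz^j$ has gain at most $G$. Its $\ell^2$ distance from $\psi$ is at most $\beta$, because $\min(1,j/L)^2\le j/L$.

These Fejér means lie in a ball of radius two in $\mathbb R^L$. A maximal $\beta$-separated set of them has at most $(1+4/\beta)^L$ elements. Let $\mathcal U$ consist of these elements and their reversals.

Each matched filter is within $2\beta$ of a member of $\mathcal U$. Substituting these members changes each peak in (3) by at most $4\beta$, and all peaks are at most $4$. Thus (3) holds with $\eta=\kappa^2-64\beta=\kappa^2/2$, and (4) gives $n^*(d)\le Cd$. □

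## 4. Examples

**Finite variance.** The theorem applies to the non-Gaussian noise of finite variance simulated by Peters et al. (2009). Laplace and uniform laws have all moments. So do the laws of $\sigma\operatorname{sgn}(Z)|Z|^r$ with $Z$ standard normal. They form a regular family when $(\sigma,r)$ ranges over a compact set with $\sigma,r>0$ and $r\ne1$. Student laws with more than two degrees of freedom are covered because they are infinitely divisible (Grosswald, 1976).

For a concrete hard instance, take (1) and (2) with $\delta=0.1$. This process has order $2N-1$ and gain below $1.82$. For every noise law, no rule beats guessing on $N-2$ observations. For regular noise, $O(N)$ observations suffice.

**Infinite variance.** Cauchy noise gave the best results in the simulations of Peters et al. (2009). In the minimax sense it is harder at small gains, since it has no bounded regime.

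**Proposition 1** *Let $\mathcal N$ consist of one symmetric $\alpha$-stable law with $0<\alpha<2$. For every $G>1$ and $0<\delta<\min(1,G-1)$, both classes satisfy $n^*(d)\ge cd$ for some $c>0$ independent of $d$.*

**Proof.** When $M$ is a power of two, there are signs $s_j$ with $\|\sum_{j=1}^Ms_jw^j\|_\infty\le\sqrt{2M}$ (Rudin, 1959). For $N\ge3$ put

$$\psi(z)=1+\delta z+M^{-1/\alpha}(1+\delta z^{-1})\sum_{j=1}^Ms_jz^{jN}+\frac{\beta z^{(M+1)N}}{2-z^N}.$$

We have $\|\psi-1-\delta z\|_\infty\le2\sqrt2\,M^{1/2-1/\alpha}+\beta$. For large $M$ and small $\beta>0$, both independent of $N$, the filter is invertible and has gain at most $G$. Its order is at most $(M+2)N$.

On a window of length at most $N-2$, the blocks use disjoint noise variables, as for (2). By stability, the $M$ middle blocks together have the law of a single block with filter $1+\delta z^{-1}$. This mirrors the first block. The blocks from the last term have iid coordinates. The law of the window is therefore invariant under reversal. □

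## 5. Discussion and Future Work

For regular noise and a fixed lag-one effect, the identifiability theorem of Peters et al. (2009) has a finite-sample version that is uniform in the order when the gain is small. Theorem 1 shows that neither the golden ratio nor $\sqrt e$ can be raised if this is to hold for every $\delta$.

We have not determined the rate at $G=G_*$ itself, or how the first threshold moves when $\delta$ is not small. The constants in the upper bounds come from compactness and are not explicit. In the linear regime the test uses exponentially many probes, so it bounds the sample size and not the running time. Finally, our upper bounds cover pure AR processes, but our hard examples have an MA part. Matching lower bounds for pure AR processes remain to be found.

## A. Recovering the Largest Coefficient

We use two classical theorems. Cramér's theorem says that independent summands of a Gaussian variable are Gaussian. The theorem of Marcinkiewicz (1939) says that a characteristic function of the form $\exp(\text{polynomial})$ is Gaussian. Consequently, a non-Gaussian law with all moments has infinitely many nonzero cumulants.

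**Lemma 2** *Let $\mathcal N$ be regular and $\eta>0$. There are $\gamma>0$ and a finite set $\Theta\subset\mathbb R$ with the following property. Let $P,P'\in\mathcal N$, and let $a^1,a^2,b^1,b^2$ have $\ell^2$ norm at most $4$. If*

$$|C(a^i,P,t)-C(b^i,P',t)|<\gamma\qquad(i=1,2,\ t\in\Theta),$$

*then $|\operatorname{pk}(a^1)\operatorname{pk}(b^2)-\operatorname{pk}(a^2)\operatorname{pk}(b^1)|<\eta$.*

**Proof.** Suppose not. For each $m$, take a counterexample with $\gamma=1/m$ and with $\Theta$ the first $m$ rationals in some enumeration.

The quantity $|C|^2$ ignores the signs and the order of the coefficients. So replace each sequence by the decreasing rearrangement of its absolute values. Its $j$th term is then at most $4/\sqrt j$. Pass to a subsequence along which the two noise laws, all coefficients and the four norms converge. The peaks converge too. We use the same letters for the limits.

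Uniform integrability gives $\log|\hat P(x)|^2=-\operatorname{Var}(P)x^2+o(x^2)$ as $x\to0$, uniformly on $\mathcal N$. Thus any $\ell^2$ mass lost in the limit contributes a Gaussian factor. We obtain

$$\sum_ja^i_j\xi_j+W_i\ \overset d=\ \sum_jb^i_j\xi'_j+W_i'\qquad(i=1,2). \tag{6}$$

Here $\xi_j$ and $\xi_j'$ are iid symmetrizations of $P$ and $P'$. They are non-Gaussian by Cramér's theorem. The terms $W_i,W_i'$ are Gaussian, possibly zero, and independent of the sums.

Write $S_r(a)=\sum_j|a_j|^r$. It suffices to prove

$$S_r(a^1)S_r(b^2)=S_r(a^2)S_r(b^1) \tag{7}$$

for arbitrarily large $r$. Taking $r$th roots then shows that the two products of peaks agree, a contradiction. Equation (7) is trivial if $a^1=a^2=0$ or $b^1=b^2=0$, so we exclude these cases.

Suppose that one of $P,P'$ has all moments. Then both sides of (6) have all moments, and hence so do both $\xi_1$ and $\xi'_1$. Their cumulants satisfy

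$$\kappa_rS_r(a^i)=\kappa'_rS_r(b^i)\qquad(r\ge3,\ i=1,2).$$

This gives (7) for each of the infinitely many $r$ with $\kappa_r\ne0$.

Otherwise both laws are infinitely divisible. Let $\nu,\nu'$ be the nonzero Lévy measures of $\xi_1,\xi'_1$. Equating the Lévy measures in (6) gives

$$S_r(a^i)\int|x|^r\,d\nu=S_r(b^i)\int|x|^r\,d\nu'.$$

For $r$ in some interval $(2,r_0)$, both integrals are finite and positive. So (7) holds on that interval, and by analyticity for all $r>2$. □

## B. Uniform Estimation

We use Theorem 6.7 of Boucheron et al. (2013). Let $F$ be a function of finitely many independent variables, and let $F_i$ be its infimum over the $i$th variable. If $\sum_i(F-F_i)^2\le v$ almost surely, then $\mathbf P(F-\mathbf EF>x)\le e^{-x^2/(2v)}$ for $x>0$.

**Lemma 3** *Given a regular $\mathcal N$, a finite set $\Theta$ and $\gamma>0$, there is $C_0$ with the following property. Let the observations come from a two-sided filter $h$ with $\|h\|_\infty\le2$ and noise law $P\in\mathcal N$. Let $\mathcal U$ be a finite set of probes of length $L$, and let $n\ge\max\{4L,\ C_0(1+\log|\mathcal U|)\}$. Then, with probability at least $0.95$,*

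$$|\widehat C(u,t)-C(uh,P,t)|<\gamma/2\qquad\text{for all }u\in\mathcal U,\ t\in\Theta.$$

**Proof.** Put $m=n-2L\ge n/2$ and $K=4\max_{t\in\Theta}|t|$. For any $\beta>0$, truncation gives a decomposition $\epsilon_j=\xi_j+\zeta_j$ into centered parts with $|\xi_j|\le R$ and $\mathbf E\zeta_j^2\le\beta^2$. Here $R$ depends only on $\beta$ and $\mathcal N$. Let $x_r^\zeta$ be the part of $x_r$ generated by $\zeta$.

Replacing $\epsilon$ by $\xi$ changes each expectation by at most $K\beta$. It changes every $\widehat C(u,t)$ by at most

$$\frac K2\Big(\frac1m\sum_{r=1}^n(x_r^\zeta)^2\Big)^{1/2}.$$

This bound does not depend on $u$ or $t$, and its mean is at most $\sqrt2K\beta$. Choose $\beta$ so that, with probability at least $0.99$, the two changes total less than $\gamma/4$.

For bounded noise, the real and imaginary parts of $\widehat C(u,t)$ have the form

$$F=\frac1m\sum_r\cos(Y_r+\alpha),\qquad Y=M\xi,$$

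where $M$ has $m$ rows and operator norm at most $K$. First keep only finitely many columns of $M$. Let $c_i$ be the squared norm of column $i$, and put $w_r=\sin(Y_r+\alpha)$. By Taylor's formula, changing $\xi_i$ within $[-R,R]$ changes $F$ by at most

$$\frac1m\big(2R\,|(M^\top w)_i|+2R^2c_i\big).$$

We have $\|M^\top w\|^2\le K^2m$, $c_i\le K^2$ and $\sum_ic_i\le K^2m$. So the cited inequality applies to both $F$ and $-F$ with

$$v=8(R^2K^2+R^4K^4)/m.$$

The resulting tail bound passes to infinitely many columns by $L^2$ convergence. A union bound over $\mathcal U\times\Theta$ finishes the proof. □

## C. Echoes of Invertible Filters

The proof of Lemma 1(ii) reduces to a weighted Poincaré inequality. On $[0,1]$ define

$$\lambda(s)=\frac{41+116s-66s^2+4s^3+s^4}{96},\qquad\Lambda=-2\lambda''-\lambda'.$$

The function $\lambda$ is positive, increasing and concave, with $\lambda(1)=1$ and $\lambda'(1)=0$. In particular $s\le\lambda(s)\le1$. Moreover,

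$$\Lambda(s)-1-\lambda(s)=\frac{(1-s)^3(11+s)}{96}\ge0. \tag{8}$$

**Lemma 4** *Every polynomial $f$ with values in a finite-dimensional Hilbert space satisfies*

$$\int_0^1\!\!\int_0^\infty e^{-v/2}\big(\lambda(s)-v\Lambda(s)\big)\|f(v+s)-f(v)\|^2\,dv\,ds\le2\int_0^1\lambda\|f\|^2 .$$

**Proof.** By taking coordinates we may assume that $f$ is real. Write $u=v+s$ and $a(v)=(1-2v)_+$. By (8), the kernel on the left is at most $e^{-v/2}(\lambda(s)(1-v)-v)$. It is therefore at most

$$\begin{cases}a(v)\,\lambda(\min(u,1)),&v\le\frac12,\\ -0.6\,(2v-1),&\frac12<v\le1,\\ -0.6,&1<v<u\le2,\\ 0,&u>2.\end{cases}$$

We discard the nonpositive contributions from $\frac12<v<u\le1$ and from $u>2$. For pairs with $v\le1<u<v+1$ we use

$$(f(u)-f(v))^2\le1.4f(u)^2+3.5f(v)^2\qquad(v\le\tfrac12),$$

$$(f(u)-f(v))^2\ge\tfrac23f(u)^2-2f(v)^2\qquad(v>\tfrac12).$$

The right side of the lemma minus the left side is then at least $I_1+I_2$, where

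$$I_1=\int_1^2\big(\nu f^2+0.6\,(f-\bar f)^2\big),\qquad \bar f=\int_1^2f,$$

$$I_2=\int_0^1(2\lambda-\sigma)f^2-\iint_{0<v<u<1}a(v)\lambda(u)(f(u)-f(v))^2.$$

The weights are

$$\nu(u)=0.1-1.4\,(\tfrac32-u)_+^2-0.4\,(u-\tfrac32)_+^2,$$

$$\sigma(v)=3.5\,v(1-2v)_++1.2\,v(2v-1)_+ .$$

*The term $I_1$.* We have $\nu\ge-0.25$, $\int_1^2\nu=0.025$ and $\int_1^2\nu^2=0.00825$. Minimizing the integrand over the value of $f$ at each point gives

$$I_1\ge\bar f^2\int_1^2\Big(\nu-\frac{\nu^2}{0.6+\nu}\Big)\ge\bar f^2\Big(0.025-\frac{0.00825}{0.35}\Big)\ge0.$$

*The term $I_2$.* Put $F(x)=\int_0^xaf$. Expanding the square gives $I_2=\int_0^1(Df^2+2\lambda fF)$, where

$$D(x)=2\lambda(x)-\sigma(x)-a(x)\int_x^1\lambda-\lambda(x)\int_0^xa .$$

On $[\frac12,1]$ the function $F$ is constant, and

$$D=1.75\lambda-1.2\,x(2x-1)\ge\lambda^2\big(1.75-1.2(2x-1)\big).$$

This interval therefore contributes at least

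$$-F(\tfrac12)^2\int_{1/2}^1\frac{\lambda^2}{D}\ge-\frac{\log(35/11)}{2.4}F(\tfrac12)^2\ge-\tfrac12F(\tfrac12)^2=-\int_0^{1/2}afF.$$

It follows that

$$I_2\ge\int_0^{1/2}\big(Df^2+2(\lambda-a/2)fF\big). \tag{9}$$

On $[0,\frac12]$, direct expansion gives

$$96D=3.8+52.4x+441x^2+52x^3-23x^4+1.2x^5+0.6x^6 .$$

Put $\ell(x)=\frac16+2x$. On this interval,

$$96(D-\ell^2)\ge1.13-11.6x+57x^2>0,$$

$$96\big(\tfrac34\ell-\lambda+\tfrac a2\big)=19-68x+66x^2-4x^3-x^4\ge19-68x+63.75x^2>0.$$

Both quadratics have negative discriminant. Also $\lambda-a/2\ge-7/96$. Hence $D\ge\ell^2$ and $|\lambda-a/2|\le\frac34\ell$. We further have

$$\int_0^{1/2}\frac{(\lambda-a/2)^2}{\ell^2}\le\frac9{32},\qquad\int_0^{1/2}\frac{a^2}{\ell^2}=4-\frac76\log7<\frac74 .$$

The Cauchy–Schwarz inequality on the triangle $0<v<u<\frac12$ now yields

$$\Big|2\int_0^{1/2}(\lambda-a/2)fF\Big|\le\Big(2\cdot\frac9{32}\cdot\frac74\Big)^{1/2}\int_0^{1/2}\ell^2f^2\le\int_0^{1/2}Df^2 .$$

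By (9), $I_2\ge0$. □

**Proof of Lemma 1(ii).** It suffices to treat $G=\sqrt e$. For smaller $G$, multiply $\psi$ by

$$\exp\Big(\frac{c\,\omega z^k}{1+r\omega z^k}\Big),\qquad c=(1+r)\big(\tfrac12-\log G\big),$$

where $0<r<1$, $|\omega|=1$ and $\psi_k=\omega|\psi_k|$. The product has gain at most $\sqrt e$, and its $k$th coefficient has modulus $|\psi_k|+c$. So $|\psi_k|\le1-c$, and $r\to1$ gives the claim.

*Reduction to a trace.* Write $\psi=e^{(1-H)/2}$, where $H(0)=1$ and $\operatorname{Re}H\ge0$. Let $T$ be the $k\times k$ lower shift matrix. Put

$$A=H(T),\qquad R=A+A^*,\qquad E_s=e^{-s(A-I)/4}.$$

Since $A-I$ is nilpotent, $E_s$ is a polynomial in $s$. Also $\psi(T)=E_1^2$.

Write $\tau=k^{-1}\operatorname{tr}$ and $\|Y\|^2=\tau(YY^*)$. Then $\tau(E_s)=1$ and $\tau(R)=2$. Cyclicity of the trace gives

$$\tau(YRY^*)=\tau(RYY^*)\quad\text{whenever }YA=AY. \tag{10}$$

Let $e_z=(1,\bar z,\dots,\bar z^{k-1})^\top$, and let $dm$ be normalized arc length on the circle. Comparing entries shows that

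$$R=\int2\operatorname{Re}H(z)\,e_ze_z^*\,dm(z),$$

so $R$ is positive semidefinite. Moreover $e_z^*\psi(T)e_z=\sum_{j<k}(k-j)\psi_jz^j$. The equation $\psi'=-H'\psi/2$ thus gives

$$k\psi_k=-\frac12\sum_{j<k}(k-j)H_{k-j}\psi_j=-\frac12\int2\operatorname{Re}H(z)\,\bar z^k\,e_z^*E_1^2e_z\,dm(z).$$

We have $2|e_z^*E_1^2e_z|\le e_z^*(E_1^*E_1+E_1E_1^*)e_z$. Together with (10), this yields

$$|\psi_k|\le\tfrac12V(1),\qquad V(s):=\tau(RE_sE_s^*).$$

Put $Z=2-V$, so that $Z(0)=0$. It remains to show $Z(1)\ge0$.

*Differential identities.* Define

$$y(s)=\|E_s-I\|^2=\|E_s\|^2-1,$$

$$Q(s)=\tau\big(R(E_s-I)(E_s-I)^*\big),\qquad f(s)=R^{1/2}E_sR^{1/2}-2I.$$

From $(E_sE_s^*)'=-\frac14E_s(R-2I)E_s^*$ and (10) we obtain

$$Z=4y'-2y,\qquad4Z'=\|R^{1/2}E_sR^{1/2}\|^2-2V=\|f\|^2-2Q. \tag{11}$$

The last equality follows by expanding $\|f\|^2$ and $Q$.

Fix $s$, and put $\Delta=E_s-I$ and $\Gamma_v=e^{-v/2}\Delta E_vE_v^*\Delta^*$. Then

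$$\frac{d}{dv}\Gamma_v=-\frac14e^{-v/2}\Delta E_vRE_v^*\Delta^*.$$

Using (10) and $\Delta E_v=E_{v+s}-E_v$, we get

$$\frac d{dv}\tau(\Gamma_v)=-\frac14\tau(R\Gamma_v),\qquad\frac d{dv}\tau(R\Gamma_v)=-\frac14e^{-v/2}\|f(v+s)-f(v)\|^2 .$$

Since $\Gamma_v\to0$ as $v\to\infty$, integration gives

$$\begin{aligned}4Q(s)&=\int_0^\infty e^{-v/2}\|f(v+s)-f(v)\|^2\,dv,\\ 16\,y(s)&=\int_0^\infty v\,e^{-v/2}\|f(v+s)-f(v)\|^2\,dv.\end{aligned} \tag{12}$$

*Conclusion.* Integrate by parts twice, using $Z=4y'-2y$, $Z(0)=y(0)=0$, $\lambda(1)=1$ and $\lambda'(1)=0$. This gives

$$Z(1)=\int_0^1(\lambda Z'+2\Lambda y).$$

By (11),

$$8Z(1)=2\int_0^1\lambda\|f\|^2-\int_0^1\big(4\lambda Q-16\Lambda y\big).$$

By (12), the last integral is the left side of Lemma 4. Hence $Z(1)\ge0$ and $|\psi_k|\le1$. □
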